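# Optimal Adaptive Tempering for Incentivized Sequential Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent pays for each observation of a level-$\alpha$ sequential test, is rewarded upon rejection, and may quit. Tempering the likelihood ratio by a fixed power is known to improve the exponent of an abandonment probability that is polynomial in $\alpha$. We determine how far tempering can go when the power may depend on past data. Throughout, $\alpha\to0$ and the reward is asymptotically $r>1$ times the cost of the likelihood-ratio test. For $N(0,1)$ against $N(\mu,1)$, the least abandonment probability under adaptive tempering is $\exp\{-(J(r)+o(1))\log^2(1/\alpha)/\mu^2\}$, where $J(r)\approx3.16\,(r-1)^2$ for $r\le1.58$. For convex composite nulls, under a moment condition but without local stability, a log-likelihood ratio with lower tail $\exp\{-(\theta+o(1))x^\beta\}$ replaces the square by the power $\beta$, and we characterize the sharp constant. On finite sample spaces the optimum is doubly exponentially small in $\log(1/\alpha)$, and we find its rate.

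## 1 Introduction

Consider a company that must convince a regulator that its product works, and that pays for every observation in the trial. The regulator announces an e-process and approves the product once the process reaches $1/\alpha$. The company knows that its product works. Even so, a run of bad data can leave approval so far away that the remaining cost exceeds the reward. The company then walks away, and a good product is lost.

Anonymous (2026) formulated this problem and showed that the regulator can gain by raising the likelihood ratio to a fixed power $\lambda<1$ and renormalizing. In the Gaussian model the abandonment probability is $\alpha^{I_r(\lambda)+o(1)}$, and the best power improves the exponent $r-1$ by a constant factor. For composite nulls their improvement requires a local stability condition, and a counterexample shows that it can otherwise reverse. They leave adaptive tempering, in which $\lambda$ responds to the data, as an open direction.

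In this paper we find the asymptotically optimal performance of adaptive tempering, with matching constructions and lower bounds. In the Gaussian model it beats every power of $\alpha$, but it stops at $\exp\{-\Theta(\log^2(1/\alpha))\}$. The regulator can protect the company against a long run of mildly bad data by betting very little when the evidence is near its record low. It cannot do so against a few extreme observations, because it must bet heavily at some point to make the trial short enough. The optimum is therefore set by the far lower tail of the log-likelihood ratio. Its constant solves a deterministic problem that balances exposure to these observations against the company's patience.

## 2 Related Work

Our model and asymptotic regime are those of Anonymous (2026), the closest earlier work. On the statistical side, predictable parameters in exponential supermartingales are a standard device (Waudby-Smith & Ramdas, 2024). Clerico et al. (2026) optimize predictable bets, including Gaussian shifts, for a given reward on the rejection time. Forré (2026) uses tempered likelihood ratios to approach the best type-II exponent at a fixed horizon. These two objectives do not involve a data collector who decides when to stop.

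On the economic side, Chugg et al. (2026) characterize null-deterring sequential contracts through e-processes. Their agent pays an entry fee and no sampling cost. McClellan (2022) shows, in a Bayesian model with Brownian evidence, that the optimal approval threshold follows the running minimum of the evidence. Our rule also tracks a running minimum, and we owe that idea to this work. Our rates, however, are determined by single large observations, which a diffusion does not have.

Limiting exposure according to the cushion above a floor is the idea of portfolio insurance (Black & Perold, 1992). The danger of jumping through the floor is known there as gap risk (Cont & Tankov, 2009). We find the exposure that minimizes this risk, on the logarithmic scale, when the agent must remain willing to continue. Our proofs also use the numeraire property of log-optimal bets (Algoet & Cover, 1988) and a comparison argument of the kind used for viscosity solutions (Crandall et al., 1992).

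## 3 Problem Setup

The observations $X_1,X_2,\ldots$ are i.i.d. and generate the filtration $(\mathcal F_t)$. The null class $\mathcal P_0$ is convex, and its members and the alternative $Q$ have densities with respect to one measure. Unless indicated otherwise, probabilities and expectations are under $Q$.

**Assumption 3.1.** Some $P^*\in\mathcal P_0$ minimizes $d_{\rm KL}(Q\|P)$ over $\mathcal P_0$, with value $\gamma\in(0,\infty)$. The laws $Q$ and $P^*$ are mutually absolutely continuous. With $\ell=\log(dQ/dP^*)$, we have $\mathbb E_{P^*}e^{s\ell}<\infty$ on an open interval containing $[0,1]$.

These are the hypotheses of Anonymous (2026, Theorem 4.7) with local stability removed. They imply $\mathbb E_Pe^{\ell}\le1$ for all $P\in\mathcal P_0$ (ibid., Proposition 4.4; see also Grünwald et al., 2024). Put $\psi(0)=0$ and $\psi(\lambda)=\sup_{P\in\mathcal P_0}\log\mathbb E_Pe^{\lambda\ell}$ for $0<\lambda\le1$.

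**Definition 3.2.** An *adaptive tempering rule* is a sequence of $\mathcal F_t$-measurable variables $\lambda_t\in[0,1]$. Its e-process is
$$E_n=\prod_{t=0}^{n-1}\exp\{\lambda_t\ell(X_{t+1})-\psi(\lambda_t)\}.$$

This process is a nonnegative supermartingale under every null. Let $U=\log(1/\alpha)$ and $\tau=\inf\{n:\log E_n\ge U\}$. The agent knows $Q$, pays one unit per observation, and receives $\rho$ at time $\tau$. It quits at the first $t<\tau$ at which one more observation, followed by optimal stopping, has nonpositive value.

The *abandonment probability* is the probability that the agent does not reach rejection. Let $q^*_{\alpha,\rho}$ be its infimum over adaptive tempering rules, which may depend on $Q$, $\alpha$ and $\rho$. All limits are taken in the regime
$$\alpha\downarrow0,\qquad \rho\gamma/U\to r\in(1,\infty).\tag{1}$$

Write $G(\lambda)=\lambda-\psi(\lambda)/\gamma$ for the relative growth rate, and let $\xi_t=\ell(X_t)-\gamma$. We measure evidence by the *height* $y_t=1+(\log E_t-U)/(\gamma\rho)$, which satisfies
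$$y_{t+1}=y_t+\frac{G(\lambda_t)}{\rho}+\frac{\lambda_t\xi_{t+1}}{\gamma\rho},\qquad y_0\to1-\frac1r.\tag{2}$$
Rejection occurs at height one. To first order, the untempered test is abandoned at height zero.

## 4 The Optimal Rate of Adaptive Tempering

### 4.1 The Gaussian case

Let $\mathcal P_0=\{N(0,1)\}$ and $Q=N(\mu,1)$ with $\mu>0$. Then $\gamma=\mu^2/2$ and $G(\lambda)=2\lambda-\lambda^2$. Let $k\approx0.3979$ be the unique positive solution of
$$\int_0^1\frac{d\lambda}{(2-\lambda)\sqrt{k^2+\lambda^2}}=\sqrt{1+k^2},\tag{3}$$
and put $r_c=(1-k/\sqrt{1+k^2})^{-1}\approx1.587$.

**Theorem 4.1.** There is a function $J:(1,\infty)\to(0,\infty)$, independent of $\mu$, such that under (1)
$$\frac{-\log q^*_{\alpha,\rho}}{U^2}\longrightarrow\frac{J(r)}{\mu^2}.$$
It satisfies $J(r)\ge(r-1)^2/(2k^2)$, with equality for $r\le r_c$, and $J(r)\sim\frac94r^2\log r$ as $r\to\infty$. The limit is unchanged if $\lambda_t$ may be any real number, that is, if the principal may use any process $\prod_t\exp(a_tX_{t+1}-a_t^2/2)$ with $\mathcal F_t$-measurable $a_t$.

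For $r\le r_c$, the rule that approaches this limit is a slight regularization of
$$\lambda_t=\min\Big\{1,\;k\sqrt{(y_t/m_t)^2-1}\Big\},\qquad m_t=\min_{s\le t}y_s.$$
Near the record low, the bet grows like the square root of the cushion $y_t-m_t$. Appendix A.3 gives the exact rule.

**Remark 4.2.** Feedback is necessary. For some $C=C(r,\mu)$ and all small $\alpha$, every deterministic schedule $\lambda_t\in[0,1]$ has abandonment probability at least $\alpha^C$.

**Remark 4.3.** The lower bound concerns the class in Theorem 4.1, not all e-processes. A uniform mixture of $\lceil U^4\rceil$ likelihood ratios with delayed starting times, of the kind used in change detection (Shin et al., 2022), has abandonment probability $\exp\{-\Omega(U^3)\}$. The theorem therefore separates mixtures from all predictable Gaussian plug-in processes.

The theorem and both remarks are proved in Appendix A.4.

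### 4.2 Beyond the Gaussian case: composite nulls without local stability

**Assumption 4.4.** For some $\beta\ge1$ and $\theta\in(0,\infty)$, $-\log Q(\ell\le-x)\sim\theta x^\beta$ as $x\to\infty$.

For a nondecreasing function $\Phi$ on $(-\infty,1)$, a height $y<1$, and numbers $b\ge0$ and $z>y$, define
$$\Lambda_\Phi(z;y,b)=1\wedge\inf_{u<y:\ \Phi(u)<b}\frac{z-u}{\{b-\Phi(u)\}^{1/\beta}},\qquad T_\Phi(y,b)=\int_y^1\frac{dz}{G(\Lambda_\Phi(z;y,b))}.$$
An empty infimum is $+\infty$. We abbreviate $T_\Phi(y)=T_\Phi(y,\Phi(y))$.

To interpret these quantities, measure negative log-probability in units of $\theta(\gamma\rho)^\beta$, and read $\Phi(y)$ as the cost of abandonment from height $y$. By (2), one observation of cost $x^\beta$ lowers the height by about $\lambda x$. Thus $\Lambda_\Phi$ is the largest power that can be used at height $z$ without opening a route to abandonment cheaper than $b$. The time needed to climb to rejection with these powers is $\rho T_\Phi$, and the agent will pay for at most $\rho$ observations.

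**Definition 4.5.** A nondecreasing $\Phi:(-\infty,1)\to[0,\infty)$ is *sustainable* if it vanishes on $(-\infty,0)$ and $T_\Phi(y)\le1$ for all $y\in[0,1)$. Let $F$ be the pointwise supremum of all sustainable functions. It depends only on $G$ and $\beta$.

**Proposition 4.6.** The function $F$ is finite, continuous and sustainable, and it is positive on $(0,1)$. If $\beta>1$, let $p=\beta/(\beta-1)$ and let $k$ be the unique solution of
$$S(k):=\int_1^\infty\Big[\frac1{G(1\wedge k(s^p-1)^{1/p})}-1\Big]ds=1.$$
Then $F(y)\ge(y/k)^\beta$ on $[0,1)$, with equality for $y\le y_c:=(1+k^{-p})^{-1/p}$.

**Theorem 4.7.** Under Assumptions 3.1 and 4.4, in the regime (1),
$$\frac{-\log q^*_{\alpha,\rho}}{U^\beta}\longrightarrow\theta\,r^\beta F(1-1/r).$$
In particular, if $\beta>1$ and $1-1/r\le y_c$, the limit is $\theta\{(r-1)/k\}^\beta$.

The proofs are in Appendices A.2 and A.3. The case $\beta=1$ includes testing one exponential distribution against another with a larger rate. There, even the best adaptive rule leaves abandonment polynomial in $\alpha$.

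### 4.3 Finite sample spaces

On a finite sample space there are no extreme observations, and the rate changes again. Let $V=\ell-\sup_{P\in\mathcal P_0}\mathbb E_P\ell$ and
$$\Gamma=\max\{\mathbb E\log(1+sV):\ s\ge0,\ 1+s\min V>0\}.$$

**Theorem 4.8.** Suppose that the sample space is finite, $Q$ has full support, and Assumption 3.1 holds. Then $0<\Gamma\le\gamma$ and, under (1),
$$\frac{\log\log(1/q^*_{\alpha,\rho})}{U}\longrightarrow(r-1)\frac\Gamma\gamma .$$

The proof is in Appendix A.5.

## 5 Numerical Values

We evaluate the limits in the three examples of Anonymous (2026). These are asymptotic constants, and we report no finite-$\alpha$ simulations.

In the Gaussian model with $\mu=1$ and $r=1.25$, the best fixed power gives $-\log q\sim0.302\,U$. Adaptive tempering gives $-\log q^*\sim0.197\,U^2$.

In the one-sided Bernoulli model, $e^\ell$ has the form $1+sV$. Hence $\Gamma=\gamma$ and $q^*=\exp\{-\alpha^{-(r-1)+o(1)}\}$.

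In their three-point counterexample, every fixed power in $(1/r,1)$ is worse than no tempering. There $V$ takes the values $-\log2$, $0$ and $\log\frac32$ with probabilities $\frac18,\frac12,\frac38$. Writing $\mathrm{kl}$ for the binary divergence,
$$\Gamma/\gamma=\mathrm{kl}\big(\tfrac34,\tfrac{\log2}{\log3}\big)\big/\mathrm{kl}\big(\tfrac34,\tfrac12\big)\approx0.247.$$
So adaptive tempering makes abandonment doubly exponentially rare in this example too.

## 6 Discussion

With a fixed Gaussian power, abandonment results from many moderately bad observations, and its exponent does not depend on $\mu$ once $r$ is given. Adaptive tempering closes that route. What remains is the risk of extreme observations, which is why the lower tail decides the rate and why weaker Gaussian signals have a larger constant.

The results are asymptotic, and the rules use knowledge of $Q$ and $\rho$. For $r>r_c$ we characterize $J$ through Definition 4.5 but have no closed form. We do not optimize over e-processes outside the tempered class.

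## A Appendix

### A.1 Preliminaries

Let $\delta=d_{\rm KL}(P^*\|Q)$, which is finite, and put $K=1+\delta/\gamma$. Jensen's inequality gives $\max\{-\lambda\delta,(\lambda-1)\gamma\}\le\psi(\lambda)\le0$. Since $\ell$ is not constant, $\psi(\lambda)>(\lambda-1)\gamma$ for $\lambda<1$. Also, $\psi$ is convex. Hence $G$ is concave, continuous and strictly increasing on $[0,1]$, and
$$\lambda\le G(\lambda)\le\min\{1,K\lambda\}.\tag{4}$$

Assumption 3.1 gives $\xi_1$ moments of all orders. Burkholder's (1973) inequality bounds the fourth moment of a martingale's maximum by a constant times the second moment of its quadratic variation. For uniformly bounded rules and fixed $\varepsilon>0$, it yields
$$Q\Big(\max_{n\le\rho+1}\Big|\sum_{t<n}\lambda_t\xi_{t+1}\Big|>\varepsilon\gamma\rho\Big)=O(\rho^{-2}).\tag{5}$$

We also allow rules to start from any log-evidence below $U$. Let $f(z)$ be the infimum of the abandonment probability over all rules started at log-evidence at most $z$.

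**Lemma A.1.**

(a) If the agent does not quit at time zero, then $Q(\tau\le\rho+1)\ge1/(\rho+1)$.

(b) If $t<\tau$ and $Q(\tau\le t+n\mid\mathcal F_t)>n/\rho$ for some integer $n$, the continuation value at $t$ is positive.

(c) For any stopping time $\nu$, the abandonment probability is at least $Q(\nu<\tau,\ \log E_\nu\le z)\,f(z)$.

*Proof.* For (a), some quitting time $\sigma\ge1$ has positive expected payoff. That payoff is at most $\rho$ on $\{\tau\le\rho+1\}$ and at most $-1$ elsewhere. For (b), the agent can sample until $\tau\wedge(t+n)$. For (c), condition on the history at $\nu$. Either the agent has already quit, or it faces a problem of the same form started at $\log E_\nu$. ∎

### A.2 Proof of Proposition 4.6

We first note that
$$T_\Phi(y,b')\uparrow T_\Phi(y,b)\quad\text{as }b'\uparrow b.\tag{6}$$
Indeed, each ratio $(z-u)/\{b'-\Phi(u)\}_+^{1/\beta}$ decreases to its value at $b$. We may interchange the infima over $u$ and $b'$ and then use monotone convergence.

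**Regularity.** If $u<y$ and $\Phi(u)<b$, then (4) gives
$$T_\Phi(y,b)\ge\frac{\{b-\Phi(u)\}^{1/\beta}}K\log\frac{1-u}{y-u}.\tag{7}$$
So every sustainable function satisfies $\Phi(y)-\Phi(u)\le\{K/\log\frac{1-u}{y-u}\}^\beta$. Hence $F$ is finite and continuous, with $F(0)=0$.

For sustainable $\Phi$ and $y\ge0$, the inequality $F\ge\Phi$ gives $T_F(y,\Phi(y))\le T_\Phi(y)\le1$. Letting $\Phi(y)\uparrow F(y)$ and using (6) shows that $F$ is sustainable.

If $\beta=1$, the function $\Phi(y)=y_+$ has $\Lambda_\Phi(\cdot\,;y,\Phi(y))\equiv1$. It is therefore sustainable, and $F>0$ on $(0,1)$.

**A comparison principle.** Let $\varphi$ be nondecreasing. Suppose that $y_1\in[0,1)$ maximizes $F-\varphi$ over $(-\infty,y_1]$. Then $F(y_1)-F(u)\ge\varphi(y_1)-\varphi(u)$ for all $u<y_1$, and so
$$T_\varphi(y_1)\le T_F(y_1)\le1.\tag{8}$$

**The explicit solution.** Let $\beta>1$. By (4), $S$ is finite and continuous, and it decreases strictly from $\infty$ to $0$. Thus $k$ is well defined.

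Put $\Phi_a(y)=(y_+/a)^\beta$. The equality case of Hölder's inequality gives
$$\sup_{0\le u<y}\{u+(\lambda/a)(y^\beta-u^\beta)^{1/\beta}\}=y\{1+(\lambda/a)^p\}^{1/p}.$$
Negative $u$ impose weaker constraints than $u=0$. Hence, for $0<y<1$,
$$\Lambda_{\Phi_a}(z;y,\Phi_a(y))=1\wedge a\{(z/y)^p-1\}^{1/p},$$
$$T_{\Phi_a}(y)=1-y+y\int_1^{1/y}\Big[\frac1{G(1\wedge a(s^p-1)^{1/p})}-1\Big]ds.$$
For $a=k$ this is at most one, so $F\ge\Phi_k$. It equals one when $y\le y_c$, because the integrand vanishes for $s\ge1/y_c$.

Suppose that $F(y_2)>\Phi_k(y_2)$ for some $y_2\le y_c$. Choose $a<k$ with $F(y_2)>\Phi_a(y_2)$. The maximum of $F-\Phi_a$ over $(-\infty,y_2]$ is attained at some $y_1\in(0,y_c]$. Since $G$ is strictly increasing, $T_{\Phi_a}(y_1)>T_{\Phi_k}(y_1)=1$. This contradicts (8). ∎

### A.3 Proof of Theorem 4.7

Steps 1 and 2 bound the abandonment probability of every rule from below. Steps 3 to 5 construct a matching rule.

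**Step 1: the limiting cost function.** Put $D=\gamma\rho$ and $M=\theta D^\beta$. For $y<1$, define
$$H(y)=-M^{-1}\log f(U-(1-y)D)\in[0,\infty].$$
This is nondecreasing in $y$. Take a sequence of problems along which $-M^{-1}\log q^*$ tends to its limit superior. By Helly's selection theorem, we may assume that $H\to\Psi$ pointwise, where $\Psi$ is nondecreasing with values in $[0,\infty]$. We claim that
$$0<b<\Psi(y)\quad\Longrightarrow\quad T_\Psi(y,b)\le1.\tag{9}$$

Assume (9) for the moment. Since $T_\Psi(y,b)\ge1-y$, the function $\Psi$ vanishes on $(-\infty,0)$. By (7) with $u=-1$, it is finite. By (6), it is sustainable, so $\Psi\le F$. For any $y>1-1/r$, the initial height is eventually below $y$. Continuity of $F$ then gives
$$\limsup\{-M^{-1}\log q^*\}\le F(1-1/r).$$
As $M/U^\beta\to\theta r^\beta$, this is one half of the theorem.

**Step 2: proof of (9).** Fix $b'\in(b,\Psi(y))$ and a finite set $\mathcal U\subset\{u<y:\Psi(u)<b\}$. Put
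$$x_u=\{b-\Psi(u)\}^{1/\beta},\qquad\bar\lambda(z)=1\wedge\min_{u\in\mathcal U}\frac{z-u}{x_u}.$$
Far enough along the sequence, some rule started at height at most $y$ has abandonment probability at most $e^{-Mb'}$. In particular, the agent does not quit at time zero.

Let $B_{t,u}=\{\tau>t,\ y_t-\lambda_tx_u\le u\}$. If $B_{t,u}$ occurs and $\xi_{t+1}\le-Dx_u-K\gamma$, then (2) and (4) give $y_{t+1}\le u$ and $\tau>t+1$. Assumption 4.4 and Lemma A.1(c) therefore imply, uniformly in $t$,
$$e^{-Mb'}\ge Q(B_{t,u})\,e^{-M(x_u^\beta+o(1))}\,e^{-M(\Psi(u)+o(1))}=Q(B_{t,u})\,e^{-M(b+o(1))}.$$
Thus the union of the $B_{t,u}$ over $t\le\rho+1$ and $u\in\mathcal U$ has probability $o(1/\rho)$.

Fix $\varepsilon\in(0,1-y)$. By Lemma A.1(a) and (5), there is a path with $\tau\le\rho+1$ that avoids both this union and the event in (5). On this path, $\lambda_t\le\bar\lambda(y_t)$ for all $t<\tau$. Moreover,
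$$\bar y_n:=y+\varepsilon+\rho^{-1}\sum_{t<n}G(\lambda_t)\ \ge\ y_n\qquad(n\le\tau).$$
The sequence $\bar y_n$ and the function $\bar\lambda$ are nondecreasing, and $\bar y_\tau\ge1$. Hence
$$\int_{y+\varepsilon}^1\frac{dz}{G(\bar\lambda(z))}\le\sum_{t<\tau}\frac{\bar y_{t+1}-\bar y_t}{G(\bar\lambda(\bar y_t))}\le\frac\tau\rho\le1+\frac1\rho.$$
Let $\rho\to\infty$ and then $\varepsilon\downarrow0$. Finally, let $\mathcal U$ increase to the set of all eligible rationals. Since $\Psi$ is nondecreasing, these give the same infimum as all eligible $u$. Monotone convergence proves (9).

**Step 3: the rule and its floor.** Fix $\varepsilon>0$ with $(1-\varepsilon)r>1$, and put $\rho'=(1-\varepsilon)\rho$. From now on, $D=\gamma\rho'$ and heights are computed with $\rho'$ in place of $\rho$. Thus $y_0\to1-1/\{(1-\varepsilon)r\}\in(0,1)$.

Let $N=\lceil\rho^{\beta+2}\rceil$ and $\eta=N^{-2}$. Define the floor and the cushion by
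$$m_t=\min_{s\le t}(y_s+s\eta),\qquad w_t=y_t+(t+1)\eta-m_t\ \ge\ \eta.$$
The rule is $\lambda_t=\lambda_{m_t}(w_t)$, where
$$\lambda_m(w)=\min\{\Lambda_F(m+w;m,F(m)),\ \sqrt\rho\,w\}.$$
It is measurable because the infimum can be restricted to rationals. For the analysis, we keep applying it after rejection.

Put $x=\xi_{t+1}^-/D$. By (2),
$$y_{t+1}+(t+1)\eta\ge m_t+w_t-\lambda_tx.$$
If $x\le\rho^{-1/2}$, then $\lambda_tx\le w_t$ and the floor does not move. If the floor moves to $u$ with $F(u)<F(m_t)$, then $\lambda_t>0$ and
$$\lambda_t\{F(m_t)-F(u)\}^{1/\beta}\le m_t+w_t-u\le\lambda_tx.$$
In all cases,
$$F(m_t)-F(m_{t+1})\le x^\beta\mathbf 1\{x>\rho^{-1/2}\}.$$
Summing and applying Markov's inequality, we obtain for any $\theta'\in(0,\theta)$
$$Q(m_N\le0)\le e^{-\theta'D^\beta F(y_0)}\Big(\mathbb E\exp\big[\theta'(\xi_1^-)^\beta\mathbf 1\{\xi_1^->D/\sqrt\rho\}\big]\Big)^N.\tag{10}$$
By Assumption 4.4, the expectation is $1+O(e^{-c\rho^{\beta/2}})$ for some $c>0$. Its $N$th power therefore tends to one.

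**Step 4: the time to rejection.** Let $n=\lfloor(1-\varepsilon/2)\rho\rfloor$. We show that, uniformly over $t\le N$ and over histories with $m_t=m>0$,
$$Q(\tau\le t+n\mid\mathcal F_t)=1-o(1).\tag{11}$$

The function $\lambda_m$ is an infimum of nonnegative, nondecreasing affine functions on $(0,\infty)$. It is positive because $T_F(m)<\infty$. Hence $v(w)=G(\lambda_m(w))$ is positive, concave and nondecreasing. It follows that $v(w)/w$ is nonincreasing, and (4) gives $v(w)/w\le K\sqrt\rho$.

Put $W(w)=\int_\eta^wds/v(s)$ and $\bar w=1-m+(2N+1)\eta$. We bound the two terms of the minimum defining $\lambda_m$ separately. The integrand of $T_F$ is nonincreasing and $1-m\ge1-y_0$, so
$$W(\bar w)\le\frac{\bar w}{1-m}\,T_F(m)+\int_\eta^{\rho^{-1/2}}\frac{ds}{\sqrt\rho\,s}\le1+o(1).\tag{12}$$

With probability $1-o(1)$, the next $n$ observations all satisfy $|\xi|\le D/(2\sqrt\rho)$. On this event the floor stays at $m$, and $w_{s+1}=w_s+\Delta_s+\eta$, where
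$$\Delta_s=v(w_s)\zeta_s\ge-\frac{w_s}2,\qquad\zeta_s=\frac1{\rho'}+\frac{\lambda_s}{G(\lambda_s)}\frac{\xi_{s+1}}D.$$
Use the monotonicity of $v(w)/w$, and then $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. This gives
$$W(w_{s+1})-W(w_s)\ge\frac{w_s}{v(w_s)}\log\Big(1+\frac{\Delta_s}{w_s}\Big)\ge\zeta_s-K\sqrt\rho\,\zeta_s^2.$$
The ratio $\lambda_s/G(\lambda_s)$, taken to be one when $\lambda_s=0$, is predictable and at most one. Over $n$ steps, $\sum\zeta_s$ therefore equals $n/\rho'$ plus a martingale term of variance $O(1/\rho)$. The sum $\sqrt\rho\sum\zeta_s^2$ has mean $O(\rho^{-1/2})$. Since $W(w_t)\ge0$, with probability $1-o(1)$ we have
$$W(w_{t+n})\ge\frac{1-\varepsilon/2}{1-\varepsilon}-o(1)>W(\bar w),$$
where the last inequality uses (12). Then $w_{t+n}>\bar w$, which implies $y_{t+n}>1$. This proves (11).

**Step 5: the agent's response.** By (11) and Lemma A.1(b), for small $\alpha$ the agent does not quit at any $t\le N$ with $m_t>0$. Abandonment thus requires either $m_N\le0$, or both $m_N>0$ and $\tau>N$. Applying (11) to consecutive blocks bounds the probability of the second event by $2^{-\lfloor N/n\rfloor}=\exp\{-\Omega(\rho^{\beta+1})\}$. Together with (10), this gives
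$$\liminf\frac{-\log q^*}{U^\beta}\ge\theta'\{(1-\varepsilon)r\}^\beta F\Big(1-\frac1{(1-\varepsilon)r}\Big).$$
Let $\theta'\uparrow\theta$ and $\varepsilon\downarrow0$, and use the continuity of $F$. ∎

### A.4 Proof of Theorem 4.1 and Remarks 4.2 and 4.3

Here $\xi_t\sim N(0,\mu^2)$, so $\beta=2$ and $\theta=1/(2\mu^2)$. Theorem 4.7 gives $J(r)=\frac12r^2F(1-1/r)$, and $F$ does not depend on $\mu$. The substitution $\lambda=k\sqrt{s^2-1}$ turns $S(k)=1$ into
$$k=\int_0^1\Big(\frac1{2-\lambda}-\lambda\Big)\frac{d\lambda}{\sqrt{k^2+\lambda^2}},$$
which is (3). Proposition 4.6 now gives the lower bound on $J$ and the equality for $r\le r_c$.

**Large rewards.** It suffices to show that $F(y)\sim\frac92\log\frac1{1-y}$ as $y\uparrow1$. For $0<s<1$, let
$$\omega(s)=\inf_{v>1}\frac{v-s}{\sqrt{\log v}}.$$
The minimizer is $v=e^{x^2}$, where $x\in(0,1/\sqrt2)$ solves $s=e^{x^2}(1-2x^2)$. Thus $\omega(s)=2xe^{x^2}\le\sqrt{2e}$, and
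$$\int_0^1\frac{ds}{\omega(s)}=\int_0^{1/\sqrt2}(1+2x^2)\,dx=\frac{2\sqrt2}3.$$
Let $\varphi(y)=C\log_+\{d_0/(1-y)\}$ with $0<d_0\le1$. For $d=1-y<d_0$, the substitution $u=1-vd$ gives
$$\Lambda_\varphi(1-sd;\,y,\varphi(y))\ge1\wedge\frac{d\,\omega(s)}{\sqrt C},$$
with equality if $d\le d_0/\sqrt e$.

First take $C<9/2$. Since $G(\lambda)\sim2\lambda$ at zero, for small $d_0$ and all $d<d_0$ we have $T_\varphi(y)\le\{1+O(d_0)\}\sqrt{2C}/3\le1$. For $d_0\le d\le1$ we have $T_\varphi(y)=d\le1$. So $\varphi$ is sustainable, and $F\ge\varphi$.

Next take $C>9/2$ and $d_0=1$. Since $G(\lambda)\le2\lambda$, we have $T_\varphi(y)\ge\sqrt{2C}/3>1$ whenever $d\le e^{-1/2}$. By (8), the maximum of $F-\varphi$ over any $(-\infty,y]$ is attained below $1-e^{-1/2}$. Hence $F\le\varphi+F(1-e^{-1/2})$. Letting $C\to9/2$ from each side proves the claim.

**Real-valued powers.** Only Steps 1 and 2 need changes, with $f$ now defined over the larger class. For every real $\lambda$, the function $G(\lambda)=2\lambda-\lambda^2$ satisfies $G(\lambda)\le2|\lambda|$ and $G(\lambda)\le G(1\wedge|\lambda|)$.

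The process $E_n\exp\{-\sum_{i\le n}\ell(X_i)\}$ is a nonnegative $Q$-martingale. From a height at most a fixed $y<0$, Ville's inequality and (5) with $\lambda_t\equiv1$ give $Q(\tau\le\rho+1)=o(1/\rho)$. Thus $\Psi=0$ on $(-\infty,0)$, by Lemma A.1(a).

For $y\ge0$, repeat Step 2 with $-1\in\mathcal U$ and with $|\lambda_t|$ in the definition of $B_{t,u}$. Take the extreme observation to have sign opposite to $\lambda_t$; by symmetry, its probability is unchanged. For $t<\tau$ and outside $B_{t,-1}$, we have $|\lambda_t|\le2/\sqrt b$. So (5) may be applied to the rule truncated at this level. The rest of the proof is the same. ∎

**Proof of Remark 4.2.** If the agent starts, Lemma A.1(a) and (5) force $\sum_{t\le\rho}G(\lambda_t)\ge\rho/(2r)$ for small $\alpha$. Hence $\sum_{t\le\rho}\lambda_t\ge\rho/(4r)$. The event that $\xi_t\le-(2+8r)\gamma$ for all $t\le\rho+1$ has probability $e^{-O(\rho)}$. On this event the height falls monotonically below $-1$, where the agent quits. ∎

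**Proof of Remark 4.3.** Let $N=\lceil U^4\rceil$ and $E_n=N^{-1}\sum_{j<N}\exp\{\sum_{j<i\le n}\ell(X_i)\}$. At any time $t<N$, the term $j=t$ alone causes rejection within $(1+o(1))U/\gamma$ steps, with probability $1-o(1)$. By Lemma A.1(b), the agent continues. The block argument of Step 5 bounds abandonment by $\exp\{-\Omega(N/\rho)\}$. ∎

### A.5 Proof of Theorem 4.8

Let $B=\max|\ell|$. By Jensen's inequality and Hoeffding's lemma,
$$\lambda V-\lambda^2B^2/2\le\lambda\ell-\psi(\lambda)\le\lambda V.\tag{13}$$
The middle term is also at least $\lambda\ell$, and at most $2B$ in absolute value.

We have $\mathbb EV\ge\gamma>0$. Also $\min V<0$, because $\mathbb E_{P^*}V\le0$ and $V$ is not constant. So $\Gamma>0$ is attained at an interior point $s^*$. The first-order condition gives
$$\mathbb E\frac{1+sV}{1+s^*V}=1\quad\text{for all }s.\tag{14}$$
Since $\mathbb E_{P^*}(1+s^*V)\le1$, Jensen's inequality gives $\Gamma\le\gamma$.

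Put $\rho_0=\rho-U/\gamma\sim(r-1)U/\gamma$. We must show that $\log\log(1/q^*)\sim\Gamma\rho_0$. Fix a small $\varepsilon>0$.

**The construction.** Let $\eta=e^{-(1-3\varepsilon)\Gamma\rho_0}$, $N=\lfloor1/\eta\rfloor$, and $w_t=\log E_t+(t+1)\eta$. Choose $w_*\in(0,1/s^*]$ so small that $Y=1+s^*V-(s^*B)^2w_*/2$ is positive and $\mathbb E\log Y\ge(1-\varepsilon)\Gamma$. Choose $s_1\in(0,1/(2B)]$ such that $\mathbb E\log(1+u\ell)\ge u\gamma/2$ for $0\le u\le s_1$. Set
$$\lambda_t=s^*w_t\ \text{ if }w_t\le w_*,\qquad\lambda_t=1\wedge s_1w_t\ \text{ otherwise}.$$
In the first case, (13) gives $w_{t+1}\ge w_tY(X_{t+1})+\eta$. In the second, $w_{t+1}\ge w_t\{1+u\ell(X_{t+1})\}+\eta$ with $u=s_1\wedge w_t^{-1}$. Thus $w_t\ge\eta$ always.

From any history at a time $t\le N$, the following three stages are completed with probability $1-o(1)$, uniformly in the history.

1. By the law of large numbers for $\log Y$, the cushion $w$ exceeds $w_*$ within $(1-2\varepsilon)\rho_0$ steps.
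2. While $w<\sqrt U$, the process $\log w$ has drift at least $c/\sqrt U$ for some $c>0$, and $w$ has bounded increments. By optional stopping, the expected time to reach $\sqrt U$ from above $w_*$ is $O(\sqrt U\log U)$. So this stage takes $o(U)$ steps.
3. The rule uses $\lambda=1$ while $w\ge\sqrt U/2$. The likelihood-ratio walk has drift $\gamma$, so it carries $w$ to $U+3$ within $U/\gamma+o(U)$ steps without first losing $\sqrt U/2$.

At times up to $2N$, the inequality $w\ge U+3$ implies rejection. So rejection occurs within $\rho-\varepsilon\rho_0$ further steps with probability $1-o(1)$. By Lemma A.1(b), the agent continues through time $N$. The block argument gives $q^*\le2^{-\lfloor N/\rho\rfloor}$, and therefore
$$\log\log(1/q^*)\ge(1-3\varepsilon)\Gamma\rho_0-O(\log\rho).$$

**The lower bound.** Now let $\eta=e^{-(1+\varepsilon)\Gamma\rho_0}$. Consider any rule started at log-evidence $z_0\le0$ under which the agent does not quit at once. Put $w_t=\log E_t-z_0+\eta$. Let $\nu$ be the first time at which $w_t+\lambda_t\min V\le0$. We claim that, uniformly over such rules,
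$$Q(\tau\le\rho+1,\ \tau\le\nu)=o(1/\rho).\tag{15}$$

For $t<\nu$, put $s_t=\lambda_t/w_t$, and put $s_t=0$ afterwards. For $t<\nu$, (13) gives $w_{t+1}\le w_t\{1+s_tV(X_{t+1})\}$. By (14),
$$\prod_{t<n}\frac{1+s_tV(X_{t+1})}{1+s^*V(X_{t+1})}$$
is a positive martingale. For each $j$, the process $(E_n/E_j)\exp\{-\sum_{j<i\le n}\ell(X_i)\}$, $n\ge j$, is a positive supermartingale.

Fix $\varepsilon'>0$. Apply Ville's inequality to these processes, and Hoeffding's inequality to the sums of $\log(1+s^*V)$ and of $\ell$. Outside an event of probability $e^{-\Omega(\rho)}$,
$$w_j\le\eta\,e^{\Gamma j+\varepsilon'\rho}\quad(j\le\nu\wedge(\rho+1)),$$
$$w_n-w_j\le\gamma(n-j)+\varepsilon'\rho\quad(j\le n\le\rho+1).$$
Suppose that these bounds hold on the event in (15). Let $j$ be the first time with $w_j\ge1$. Then $j\le\tau$, $w_j\le1+2B$, and $w_\tau\ge U$. Hence
$$\tau\ge(1+\varepsilon)\rho_0+\frac U\gamma-\varepsilon'\rho\Big(\frac1\Gamma+\frac1\gamma\Big)-O(1).$$
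For small $\varepsilon'$ this exceeds $\rho+1$, a contradiction. This proves (15).

By (15) and Lemma A.1(a), $Q(\nu<\tau)\ge1/\{2(\rho+1)\}$ for small $\alpha$. At time $\nu$, the next observation minimizes $V$ with probability at least $p_0=\min_xQ(\{x\})$. By (13), the log-evidence then falls to at most $z_0-\eta$. Lemma A.1(c) gives
$$f(z)\ge\frac{p_0}{2(\rho+1)}\,f(z-\eta)\qquad(z\le0).$$
By Lemma A.1(a), $f(z)=1$ for $z<-2B(\rho+1)$. Iterating $O(\rho/\eta)$ times yields
$$\log\log(1/q^*)\le(1+\varepsilon)\Gamma\rho_0+O(\log\rho).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎
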